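# Distributed smooth convex optimization with polylogarithmically many events in fixed dimension: dynamic versus static triggering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication a dynamic event-triggered scheme can save in distributed optimization. We study the primal-dual algorithm for a convex problem in $\mathbb R^n$ with Lipschitz gradients over a connected undirected graph. Gradients are held between events, the gradient gain is a small constant, and events are synchronous. Given bounds on the Lipschitz constant, the spectral gap and the initial error, we construct a deterministic dynamic trigger that one agent runs on its own signals. For fixed dimension and graph, it reaches residual $\varepsilon$ within $O(\log^{n+1}(1/\varepsilon))$ events, without metric subregularity or any other growth condition. If subregularity holds on a sufficiently large ball with a known constant $k_0$, a restarted version converges exponentially and uses $O(\log^{n+1}(2k_0)\log(1/\varepsilon))$ events. In contrast, two standard classes of static triggers need $\Omega(\varepsilon^{-1/2})$ events in the worst case. The proof also shows that gradient descent with suitable adaptive step sizes needs only $O(\log^n(1/\varepsilon))$ steps on smooth convex functions with a minimizer. The constants are very large and depend on $n$.

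**Keywords:** Distributed optimization, Dynamic event-triggering, Metric subregularity, Adaptive step sizes, Self-contracted curves

## 1 Introduction

In a network that minimizes a sum of private objective functions, messages often cost more than local computation. A standard method for such problems is the continuous-time primal-dual algorithm [1, 2]. To implement it, the agents must decide when to transmit.

The convergence of this algorithm in time is well understood. It is exponential under strong convexity [2], and Liang, Wang and Yin [3] weakened that hypothesis to metric subregularity of the primal-dual map. The guaranteed exponent deteriorates polynomially in the subregularity constant $k_0$. Without a growth condition, convergence can be sublinear. Periodic communication turns both effects into polynomially many messages.

Event-triggered communication aims to reduce this cost. A static trigger compares the sampling error with a function of the current data [4] or with a decaying threshold [5, 6]. Dynamic event-triggered communication (DETC), introduced by Girard [7] and applied to optimization in [8], gives the trigger an internal state. Yu, Chen, Fan and Cheng [9] combined DETC with metric subregularity and observed savings of about 98% in an example. The theory does not yet account for such savings. The comparison with static rules in [7] concerns the next event from a common state, and the convergence theorems in [8, 9] bound the error in terms of time.

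We ask whether the choice of event times can change the *order* of the total number of events, and whether subregularity is needed for this. We hold the gradient between events, use a small fixed gradient gain, and let all agents broadcast together. For convex problems with Lipschitz gradients, our contributions are as follows.

1. We design a dynamic trigger with a positive minimum inter-event time that reaches residual $\varepsilon$ within $O(\log^{n+1}(1/\varepsilon))$ events, for fixed dimension $n$ and graph (Theorem 2). No growth condition is used. When a subregularity constant on a sufficiently large ball is known, convergence is exponential and the constant enters the event count only polylogarithmically (Theorem 3).
2. We prove a lower bound of $\Omega(\varepsilon^{-1/2})$ events for all time- and translation-invariant static triggers. The same bound holds for all continuous nonincreasing thresholds that start at or below the initial error bound (Theorem 4). Thus an internal state can replace a polynomial count by a polylogarithmic one.
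3. We show that plain gradient descent, with step sizes computed from past gradients, reaches gradient norm $\varepsilon$ within $O(\log^n(1/\varepsilon))$ steps in fixed dimension (Theorem 1). This is the main technical result.

The closest precedents concern step sizes. Silver step sizes give objective error $\varepsilon$ in about $\varepsilon^{-0.786}$ steps, independently of the dimension [10]. Kelner et al. [11] interleave long and short steps recursively. They obtain polylogarithmic dependence on the condition number for sums of a fixed number of well-conditioned functions on orthogonal subspaces. Davis, Drusvyatskiy and Jiang [12] obtain nearly linear local convergence under fourth-order growth and additional regularity, by using short steps to reach a ravine and long steps to move along it. We borrow the idea of interleaving from [11, 12]. To our knowledge, no polylogarithmic bound was known for general smooth convex functions when only the step sizes or event times may be chosen.

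Cutting-plane protocols [13, 14] already achieve polylogarithmic communication, with much better dependence on $n$. They choose their query points freely, whereas a trigger can only decide when to stop moving in a direction imposed on it. Some dependence on $n$ is unavoidable, since first-order and communication lower bounds in high dimension are polynomial in $1/\varepsilon$ [15, 16].

Sect. 2 collects the tools, and Sect. 3 states the problem and the algorithm. Sect. 4 proves the upper bounds. Sect. 5 compares them with static triggers, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

All norms are Euclidean. $\mathbb B(x,\rho)$ is the closed ball, $d(x,S)$ is the distance to a set, and $P_U$ is the orthogonal projection onto a subspace $U$. We write $\mathrm{col}$ for stacking and $\otimes$ for the Kronecker product. The letter $C$ denotes constants that depend only on $n$.

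### 2.2 Metric subregularity

**Definition 1** A map $H$ with a nonempty zero set is *$k_0$-metrically subregular on $\mathcal D$* if $d(z,H^{-1}(0))\le k_0\|H(z)\|$ for all $z\in\mathcal D$.

Only Theorem 3 uses this property.

### 2.3 Self-contracted sequences

A sequence $a_1,\dots,a_s$ is *self-contracted* if $\|a_{j+1}-a_l\|\le\|a_j-a_l\|$ whenever $j<l$. We use one external theorem. It originates in [17] and is proved in [18] for possibly discontinuous curves, hence for sequences.

**Lemma 1** (see [18]) *There is $\Gamma\ge1$, depending only on $n$, such that every self-contracted sequence in $\mathbb R^{n+1}$ satisfies $\sum_j\|a_{j+1}-a_j\|\le\Gamma\operatorname{diam}\{a_1,\dots,a_s\}$.*

### 2.4 Graph theory

Let $L=[l_{ij}]$ be the Laplacian of a weighted undirected graph on $N\ge2$ nodes. We scale the weights so that $\|L\|\le1$ and put $\bar L=L\otimes I_n$. For a connected graph, $\lambda\in(0,1]$ denotes a lower bound on the nonzero eigenvalues of $L$.

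## 3 Problem formulation and algorithm design

### 3.1 Problem formulation

Agent $i$ holds $\psi_i:\mathbb R^n\to\mathbb R$, and the network solves
$$\min_{y\in\mathbb R^n}F(y):=\frac1N\sum_{i=1}^N\psi_i(y).\tag{1}$$

**Assumption 1** Each $\nabla\psi_i$ is $\ell$-Lipschitz. The function $F$ is convex and has a minimizer.

**Assumption 2** The graph is undirected and connected. Transmission is instantaneous, and an agent that hears of a new event broadcasts once in response.

An event started by agent 1 is therefore one round of broadcasts. Let $0=t_0<t_1<\cdots$ be the event times. On $[t_k,t_{k+1})$ the agents follow
$$\begin{aligned}\dot x_i&=v_i:=-\alpha\nabla\psi_i(x_i(t_k))-\sum_jl_{ij}\big[x_j(t_k)+q_j(t_k)\big],\\ \dot q_i&=w_i:=\sum_jl_{ij}x_j(t_k).\end{aligned}\tag{2}$$
These are the dynamics of [9], except that the gradient is also held and has a constant gain $\alpha$. With $z=\mathrm{col}\{x,q\}$ and $\psi(x)=\sum_i\psi_i(x_i)$, they read $\dot z=-H(z(t_k))$, where
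$$H(z)=\mathrm{col}\{\alpha\nabla\psi(x)+\bar Lx+\bar Lq,\,-\bar Lx\}.$$
The set $\mathcal Z^*=H^{-1}(0)$ is nonempty, and at each of its points all $x_i$ equal one minimizer of $F$. We assume that $N,\lambda,\ell$ and a positive bound $R\ge d(z(0),\mathcal Z^*)$ are known.

### 3.2 Algorithm design

The trigger has two parts. A scalar variable $\eta$ certifies that the agents move nearly in unison, and a recursive generator then decides how far they move. We describe the generator first.

**Constants.** Put $\sigma=(120\Gamma)^{-2}$, $\theta_0=1/2$ and $A_0=0$. For $m=1,\dots,n+1$, define in this order
$$J_m=\Big\lceil\Big(1+\frac{16}{\theta_{m-1}}\Big)^m\Big\rceil,\qquad B_m=\Big\lceil\frac{2J_m}{\sigma}\Big(\frac{320}{\theta_{m-1}}\Big)^2\Big\rceil,\qquad \kappa_m=\frac{320}{\theta_{m-1}B_m},$$
$$A_m=B_mJ_m(18\Gamma A_{m-1}+1),\qquad \theta_m=\frac{10^{-6}}{\Gamma A_m}.$$
Then set $\zeta=\theta_n^2$ and, for $1\le m\le n$,
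$$M_m=\big\lceil\max\{1440\Gamma/\theta_{m-1},\ 2/\kappa_{m+1}^2\}\big\rceil.$$
For $1\le m\le n$ these choices give
$$\kappa_m\le1,\qquad 2B_mJ_m\kappa_m^2\le\sigma,\qquad \zeta\le\theta_m\le\theta_{m-1}/2,\qquad \zeta A_m^2\le\sigma.\tag{3}$$
For each subspace $U$ of dimension $m\ge1$, fix a list $\mathcal N(U)$ of $J_m$ unit vectors of $U$ such that every unit vector of $U$ is within $\theta_{m-1}/8$ of one of them. The usual volume bound provides such a list.

**Moves.** At a point $y$, the generator receives a nonzero vector $p$ with direction $\nu=p/\|p\|$. It chooses a threshold $\delta>0$, and the point moves to $y^+$. We require
$$\|p+\nabla F(y)\|\le\zeta\|p\|,\qquad \|y^+-y-\delta\nu\|\le\zeta\delta.\tag{4}$$
The generator sees only the vectors $p$. A *run* is a sequence of consecutive moves satisfying (4). Its *length* is $\sum\delta$, its *energy* is $\sum\delta^2$, and its *diameter* is that of the set of visited points. The diameter is at most twice the length.

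---

**Procedure** $\mathrm{Probe}(U,\rho)$, with $m=\dim U$

**Exit rule.** At every point visited during the call, test whether $d(\nu,U)>\theta_m$. This includes the first point, the last point, and the points visited by subcalls. If the test succeeds, the call *exits* at once and its active subcalls are abandoned. These tests precede all other instructions, outermost call first.

**P. 1.** Set $r=9\Gamma\rho/M_m$.

**P. 2.** Repeat $M_mB_m$ times: for each $e\in\mathcal N(U)$, call $\mathrm{Probe}(U\cap e^\perp,r)$ and then make one move with threshold $\kappa_mr$.

**P. 3.** Replace $\rho$ by $\rho/2$. If $\ell\rho\le\|p\|$, the call *finishes*. Otherwise go to P. 1.

---

A call with $m=0$ exits immediately. One execution of P. 2 is a *sweep of radius $\rho$*. We divide it into $M_m$ *blocks* of $B_m$ repetitions each.

*Remark 1* In a narrow valley, almost every gradient points across the valley. The vector $e$ is a guess of the direction along it. The subcall uses shrinking steps to find a gradient with a component along $e$, and the next move exploits that gradient. Since wrong guesses cause only small errors, we can afford to try all of them.

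**Lemma 2** *Let $1\le m\le n$.*

*(i) A block has length at most $A_mr$ and energy at most $\sigma r^2$. A sweep has length at most $9\Gamma A_m\rho$ and energy at most $\rho^2/M_m$. A call $\mathrm{Probe}(U,\rho)$ has length at most $18\Gamma A_m\rho$ and energy at most $2\rho^2/M_m$.*

*(ii) There is $K\ge1$, depending only on $n$, with the following property. If $\mathrm{Probe}(\mathbb R^n,5D)$ starts within distance $D$ of a minimizer and (4) has held so far, then the next threshold satisfies $\|p\|\le K\ell\delta$.*

*Proof* (i) By induction, a subcall and the move after it have total length at most $(18\Gamma A_{m-1}+1)r$ and total energy at most $2\kappa_m^2r^2$. A block contains $B_mJ_m$ such pairs, so its bounds follow from (3). Multiplying by $M_m$ gives the bounds for a sweep. Summing over the radii $\rho,\rho/2,\dots$ gives those for a call.

(ii) By (4), $\|p\|$ and $\|\nabla F(y)\|$ agree within a factor 2. Hence, if $\|p\|\le K'\ell\rho$ at the start of a sweep, then $\|p\|\le(4K'+36\Gamma A_m)\ell\rho$ throughout it. Put $K_n=1$ and $K_{m-1}=(4K_m+36\Gamma A_m)M_m$.

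We claim that every sweep in dimension $m$ starts with $\|p\|\le K_m\ell\rho$. For the very first sweep, $\|p\|\le2\ell D$. For a sweep that is not the first of its call, P. 3 gives $\|p\|<\ell\rho$. The first sweep of a subcall inherits the bound from its parent, because $r\ge\rho/M_m$. Thus $K=\max_mK_{m-1}/\kappa_m$ works. $\square$

For the network, set
$$\beta=\frac{\lambda}{16},\qquad \mu=\frac{\beta^3\zeta^2}{1600K},\qquad \alpha=\frac{\mu}{\ell\sqrt N},\qquad D=\frac{20R}{\beta\zeta}.\tag{5}$$

---

**Algorithm 1** Dynamic trigger, run by agent 1

**Initialization:** Set $\eta=3R$. The generator is $\mathrm{Probe}(\mathbb R^n,5D)$.

**At each event $t_k$:**

**S. 1.** All agents broadcast $(x_i,q_i)$ and update their velocities in (2).

**S. 2.** If $\eta>\zeta\|v_1\|/4$, call the event *unsettled*. Set $h=1/2$ and $\eta^+=(1-\beta)\eta+\mu h\|v_1\|$.

**S. 3.** Otherwise call the event *settled*. Pass $p=v_1/\alpha$ to the generator and run it until it requests a threshold $\delta$. Set $h=\delta/\|v_1\|$ and $\eta^+=(1+2h)\eta+\mu\delta$.

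**S. 4.** Start the next event at $t_{k+1}=t_k+h$, with $\eta=\eta^+$.

---

*Remark 2* In S. 3, the next event occurs when $\|x_1(t)-x_1(t_k)\|$ reaches $\delta$. As in [9], the variable $\eta$ is driven by the agent's own sampling error, and only $(x_i,q_i)$ is transmitted. Since $\eta$ stays positive, $v_1\ne0$ at settled events. Neither the gain nor the trigger depends on the target accuracy.

## 4 Main results

We first analyze runs for a convex function $F$ with $\ell$-Lipschitz gradient. We then show that the network produces such a run.

**Lemma 3** *Consider a move from $y$ with $d(\nu,U)\le\theta$, where $\theta\ge\zeta$. Let $P=P_U$ and $F(u)\le F(y)$. Then*
$$\|P(y^+-u)\|^2\le\|P(y-u)\|^2-2\delta|\langle\nu,P(u-y)\rangle|+10\theta\delta\|y-u\|+2\delta^2.\tag{6}$$

*Proof* Convexity gives $\langle\nabla F(y),u-y\rangle\le0$, so (4) gives $\langle\nu,u-y\rangle\ge-\zeta\|u-y\|$. Hence $b=\langle\nu,P(u-y)\rangle$ satisfies $b\ge-2\theta\|u-y\|$, and therefore $b\ge|b|-4\theta\|u-y\|$. Write $y^+=y+\delta(\nu+\omega)$ with $\|\omega\|\le\zeta$, expand the square, and use $(1+\zeta)^2\le2$. $\square$

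The next lemma shows that many small displacements must add up to a large one, even though $F$ need not decrease along a run.

**Lemma 4** *Suppose a run consists of $M$ consecutive blocks. Suppose each has diameter at least $r$, energy at most $\sigma r^2$ and length at most $Ar$, where $\zeta A^2\le\sigma$. Then the run has diameter at least $Mr/(4\Gamma)$.*

*Proof* Denote the points by $y_0,y_1,\dots$; adjacent blocks share an endpoint. Call $k$ a *record* if $F(y_k)\le F(y_j)$ for all $j\le k$. Let $i(k)$ be the last record not after $k$. We use (6) with $U=\mathbb R^n$ and $\theta=\zeta$.

We first show that every block contains a record and that
$$\|y_k-y_{i(k)}\|\le r/4\quad\text{for all }k.\tag{7}$$
The first block contains the record $0$. Suppose $k$ lies in the first block, or in a block whose predecessor contains a record. The moves from $i(k)$ to $k$ then lie in at most two blocks and stay within $4Ar$ of $u=y_{i(k)}$. Summing (6) gives
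$$\|y_k-u\|^2\le80\zeta A^2r^2+4\sigma r^2\le84\sigma r^2\le r^2/16.$$
If this block contained no record, $i(k)$ would be constant on it and its diameter would be at most $r/2$. Both claims follow by induction.

In each block choose two points at distance at least $r$. List their indices as $k_1\le\dots\le k_{2M}$ and put $a_j=y_{i(k_j)}$. By (7),
$$\sum_j\|a_{j+1}-a_j\|\ge Mr/2.$$
The moves from $a_j$ to $a_{j+1}$ lie in at most three blocks. For $l>j$, their starting points have value at least $F(a_l)$ and lie within $6Ar(l-j)$ of $a_l$. Summing (6) with $u=a_l$ yields
$$\|a_{j+1}-a_l\|^2\le\|a_j-a_l\|^2+186\sigma r^2(l-j).$$
Put $\tau=14\sqrt\sigma\,r$. Since $(l-j)^2-(l-j-1)^2\ge l-j$, the lifted sequence $(a_j,j\tau)\in\mathbb R^{n+1}$ is self-contracted. If $\Delta$ is the diameter of the run, Lemma 1 gives
$$Mr/2\le\Gamma(\Delta+2M\tau)\le\Gamma\Delta+Mr/4.\qquad\square$$

Fix a subspace $U$. We call a pair $(x,\rho)\in\mathbb R^n\times(0,\infty)$ *anchored* if some $u$ satisfies
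$$F(u)\le\min_{\mathbb B(x,\rho)}F,\qquad \|u-x\|\le6\rho,\qquad \|P_U(u-x)\|\le\rho/5.\tag{8}$$

**Lemma 5** *(a) If $(x,\rho)$ is anchored, a sweep of radius $\rho$ for $U$ that starts at $x$ stays in $\mathbb B(x,\rho)$.*

*(b) If a call $\mathrm{Probe}(U,\rho)$ starts at $x$ and finishes, its first sweep leaves $\mathbb B(x,\rho)$.*

*Proof* We use induction on $m=\dim U$. For $m=0$ there is nothing to prove. For $m\ge1$, drop the subscript $m$ and write $P=P_U$, $\theta'=\theta_{m-1}$.

By the exit rule, every move in the call has $d(\nu,U)\le\theta$. Over any part of a sweep on which $\|y-u\|\le7\rho$, the last two terms of (6) sum to at most
$$630\Gamma A\theta\rho^2+2\rho^2/M\le\rho^2/200.\tag{9}$$

*Step 1: proof of (a).* Take $u$ from (8), and suppose all points before $y$ lie in $\mathbb B(x,\rho)$. By (6) and (9),
$$\|P(y-u)\|^2\le\rho^2/25+\rho^2/200\le\rho^2/16.$$
By (4) and Lemma 2, $\|(I-P)(y-x)\|\le2\theta\cdot9\Gamma A\rho\le\rho/20$. Thus $\|y-x\|\le\rho/4+\rho/5+\rho/20<\rho$, and (a) follows by induction on the moves.

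*Step 2: if a completed sweep stays in $\mathbb B(x,\rho)$ and ends at $x'$, then $(x',\rho/2)$ is anchored.*

Let $u$ minimize $F$ on $\mathbb B(x,2\rho)$. Every point $y$ of the sweep has $F(u)\le F(y)$ and $\|y-u\|\le3\rho$. The first two conditions in (8) hold for $(x',\rho/2)$, so it remains to show that $\|P(x'-u)\|\le\rho/10$. By (6) and (9), this follows if $\|P(y-u)\|\le\rho/20$ at some point of the sweep.

Suppose instead that $\|P(y-u)\|>\rho/20$ throughout. We claim that every block has diameter at least $r$.

Consider a block of diameter less than $r$. By (b) in dimension $m-1$, none of its subcalls finishes, so all of them exit. Let $y_0$ be its first point and put $g=P(u-y_0)$. Choose $e\in\mathcal N(U)$ within $\theta'/8$ of $g/\|g\|$. At a point $y$ where the subcall for $e$ exits,
$$\theta'<d(\nu,U\cap e^\perp)\le\theta+|\langle\nu,e\rangle|.$$
Hence $|\langle\nu,e\rangle|\ge\theta'/2$. Since $\|y-y_0\|<r\le\theta'\rho/160$, we obtain
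$$|\langle\nu,P(u-y)\rangle|\ge\frac{3\theta'}8\cdot\frac{\rho}{20}-r\ge\frac{\theta'\rho}{80}.$$
The next move starts at this point and has threshold $\kappa r$. The block contains $B$ such moves, and $B\kappa\theta'=320$. By (6), the quantity $\|P(y-u)\|^2$ therefore decreases over the block by at least
$$8\rho r-30\theta A\rho r-2\sigma r^2>7\rho r.$$
But the endpoints of the block are within $r$ of each other and within $3\rho$ of $u$, so the decrease is at most $6\rho r$. This contradiction proves the claim.

By Lemmas 2 and 4, the sweep then has diameter at least $Mr/(4\Gamma)=9\rho/4$. This is impossible inside $\mathbb B(x,\rho)$, which completes Step 2.

*Step 3: a call cannot finish at an anchored pair.* Suppose it finishes at $x$, where $\rho$ is the radius after halving and (8) holds. Then $\ell\rho\le\|p\|$ and $d(\nu,U)\le\theta$. Convexity and smoothness give
$$\langle\nabla F(x),u-x\rangle\le F(u)-F(x)\le F(x+\rho\nu)-F(x)\le\rho\langle\nabla F(x),\nu\rangle+\ell\rho^2/2.$$
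Dividing by $\|p\|$ and using (4), we get $\langle\nu,u-x\rangle\ge(1/2-7\zeta)\rho$. However, (8) gives $\langle\nu,u-x\rangle\le(1/5+6\theta)\rho$, a contradiction.

Finally, suppose the first sweep of a call stays in its ball. By Steps 1 and 2, every completed sweep ends at an anchored pair. By Step 3, the call does not finish. This proves (b). $\square$

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R$ be convex with $\ell$-Lipschitz gradient and a minimizer within distance $D$ of $y_0$. Let $\mathrm{Probe}(\mathbb R^n,5D)$ choose the thresholds of a run from $y_0$ satisfying (4). Then the call neither exits nor finishes, and its length is at most $CD$. For $0<\varepsilon\le D$, it requests at most*
$$C\log^n(2D/\varepsilon)$$
*moves before it first receives a vector with $\|p\|\le\ell\varepsilon$.*

*In particular, consider gradient descent*
$$y_{k+1}=y_k-h_k\nabla F(y_k),\qquad h_k=\delta_k/\|\nabla F(y_k)\|,$$
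*stopped if the gradient vanishes. It converges to a minimizer, and $\|\nabla F(y_k)\|\le\ell\varepsilon$ for some $k\le C\log^n(2D/\varepsilon)$.*

*Proof* The call cannot exit because $U=\mathbb R^n$. The minimizer anchors $(y_0,5D)$, so Lemma 5 shows that it cannot finish. Lemma 2 bounds its length.

While $\|p\|>\ell\varepsilon$, instruction P. 3 allows each call at most $\Lambda=1+\log_2(5D/\varepsilon)$ sweeps. Let $W_m$ be the largest number of moves requested by a call in dimension $m$ during this period. Then $W_0=0$ and
$$W_m\le\Lambda M_mB_mJ_m(W_{m-1}+1),$$
so $W_n\le C\Lambda^n$.

Gradient descent satisfies (4) with $p=-\nabla F(y)$. Its iterates converge because the length is finite. The gradient norms have infimum zero, so the limit is a minimizer. $\square$

We return to the network. From now on, $y=\frac1N\sum_ix_i$ and $\bar v=\frac1N\sum_iv_i$. At each event, agent 1 can compute the certificate
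$$E=\frac{\|v_1\|+6\eta}{\alpha\ell}.$$

**Lemma 6** *Under Assumptions 1–2, Algorithm 1 with the parameters (5) has the following properties.*

*(i) At every event, $\|H(z)\|\le E$, $\|x-\mathbf 1_N\otimes y\|\le E$ and $\|\nabla F(y)\|\le\ell E$.*

*(ii) At an unsettled event, $\eta^+\le(1-\beta/2)\eta$.*

*(iii) The pairs $(y,p)$ at successive settled events form a run that starts within distance $D$ of a minimizer. At each settled event, $h\ge1$ and $\eta^+\le\zeta\delta$.*

*Proof* Put $a=v-\mathbf 1_N\otimes\bar v$ and
$$\chi=\big(\|a\|^2+\langle a,w\rangle+\|w\|^2\big)^{1/2}.$$
This is a norm of the pair $(a,w)$, and $\|a\|,\|w\|\le2\chi$. Consequently,
$$\|v_1-\bar v\|\le2\chi,\qquad \|v\|\le\sqrt N(\|v_1\|+4\chi).\tag{10}$$
We have $\bar v=-\frac\alpha N\sum_i\nabla\psi_i(x_i)$ and $\|x-\mathbf 1_N\otimes y\|\le\|w\|/\lambda$. Hence $\|\bar v+\alpha\nabla F(y)\|\le2\mu\chi/\lambda\le\chi$, and
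$$\|v_1+\alpha\nabla F(y)\|\le3\chi.\tag{11}$$

After an interval of duration $h$, the new velocities are
$$v^+=v-h\bar L(v+w)-\xi,\qquad w^+=w+h\bar Lv,\qquad \|\xi\|\le h\mu(\|v_1\|+4\chi),\tag{12}$$
where $\xi$ is the change in $\alpha\nabla\psi$. Both $a$ and $w$ lie in the range of $\bar L$. On the eigenspace with eigenvalue $s$, the linear part of (12) is
$$(a,w)\mapsto\big(a-hs(a+w),\ w+hsa\big).$$
Direct expansion shows that it multiplies $\chi^2$ by $1-hs+h^2s^2$. It therefore multiplies $\chi$ by at most $1-\lambda/8$ when $h=1/2$, and by at most $1+h$ in general. Including $\xi$, we obtain
$$\chi^+\le(1-\beta)\chi+\mu h\|v_1\|\quad(h=1/2),\qquad \chi^+\le(1+2h)\chi+\mu h\|v_1\|\quad(h>0).$$
The map $H$ is $2$-Lipschitz, so initially $\chi\le\sqrt{3/2}\,\|H(z(0))\|\le3R$. Thus $\chi\le\eta$ at every event.

By (10), $\|H(z)\|\le\|v\|+\|w\|\le\mu E$. Together with $\mu\le\lambda$ and (11), this proves (i). At an unsettled event, $\mu h\|v_1\|\le2\mu\eta/\zeta\le\beta\eta/2$, which proves (ii).

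For (iii), put $\vartheta=1-\beta/2$. At unsettled events, $\|\bar v\|\le6\eta/\zeta$. By (ii), the average moves at most $18R/(\beta\zeta)$ before the first settled event. It is then within $D$ of a minimizer. At every settled event, (11) gives the first inequality in (4).

Suppose (4) has held up to a given settled event. By Theorem 1 the generator supplies a threshold $\delta$, and by Lemma 2, $\|v_1\|\le K\mu\delta$. Hence $h\ge1$ and
$$\eta^+\le3h\zeta\|v_1\|/4+\mu\delta\le\zeta\delta.$$
During this interval the average moves by $h\bar v$, and (10) gives $\|h\bar v-\delta\nu\|\le\zeta\delta/2$. Also, (12) gives $\|\bar v^+\|\le2\|v_1\|+2\mu\delta\le4K\mu\delta$.

Number the unsettled events that immediately follow by $j=0,1,\dots$. At event $j$ we have $\eta\le\zeta\delta\vartheta^j$, so
$$\|\bar v\|\le\|v_1\|+4\eta\le8\delta\vartheta^j,\qquad \|\xi\|\le4\mu\delta\vartheta^j.$$
Summing the changes of $\bar v$ gives a second bound,
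$$\|\bar v\|\le4K\mu\delta+8\mu\delta/\beta\le12K\mu\delta/\beta.$$
The geometric mean of the two bounds yields $\|\bar v\|\le10\delta\sqrt{K\mu/\beta}\,(1-\beta/4)^j$. These intervals last $1/2$ each, so together they move the average by at most
$$20\delta\sqrt{K\mu/\beta^3}=\zeta\delta/2.$$
The second inequality in (4) therefore holds at the next settled event, if there is one. $\square$

**Theorem 2** *Under Assumptions 1–2, run (2) with Algorithm 1 and the parameters (5). There is $C_0\ge1$, depending only on $n,N,\lambda$, such that the following hold.*

*(i) Every inter-event time is at least $1/2$. The trajectory $z(t)$ has length at most $C_0R$ and converges to a point of $\mathcal Z^*$.*

*(ii) For every $0<\varepsilon\le R$, there is an event $t_k$ with*
$$k\le\frac C\lambda\log^{n+1}\frac{2NR}{\lambda\varepsilon},\qquad t_k\le\frac{C_0R}{\varepsilon},\tag{13}$$
*at which $E\le\varepsilon$. At that event, $\|H(z)\|\le\varepsilon$, $\|x-\mathbf 1_N\otimes y\|\le\varepsilon$ and $\|\nabla F(y)\|\le\ell\varepsilon$.*

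*Proof* Lemma 6 gives the bound on inter-event times. By the definition of a settled event,
$$E\le3\|p\|/\ell\ \text{ if settled},\qquad E\le10\sqrt N\eta/(\mu\zeta)\ \text{ if unsettled}.\tag{14}$$
Consider the events before the first one with $E\le\varepsilon$. By (14), Lemma 6 and Theorem 1, at most $C\log^n(6D/\varepsilon)$ of them are settled.

Each maximal string of unsettled events starts with $\eta\le5D$. By Lemma 6(ii) and (14), it contains at most
$$1+\frac2\beta\log\frac{50D\sqrt N}{\mu\zeta\varepsilon}$$
events with $E>\varepsilon$. Multiplying the two counts and using (5) gives the bound on $k$.

A settled interval in this period lasts at most $3\delta/(\alpha\ell\varepsilon)$, and $\sum\delta\le CD$. The unsettled intervals last at most $k/2$ in total. This gives the bound on $t_k$, and Lemma 6(i) completes (ii).

The speed of $z$ is $\|H(z(t_k))\|\le\mu E$. By (14), a settled interval contributes at most $3\sqrt N\delta$ to the length. The unsettled string after it contributes at most $10\sqrt N\delta/\beta$, and the initial string at most $30\sqrt NR/(\beta\zeta)$. The total is at most $C_0R$, so $z(t)$ converges. Since $E$ is always positive, (ii) shows that it tends to zero along a subsequence of events. The limit is therefore a zero of $H$. $\square$

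Theorem 2 identifies an event at which the residual is certified to be small, and the agents may stop there. If they continue, the residual can rise again before converging. Metric subregularity gives a bound for all later times.

**Theorem 3** *In the setting of Theorem 2, suppose $H$ is $k_0$-metrically subregular on $\mathbb B(z(0),2C_0R)$ for a known $k_0\ge1$. Whenever $E\le R/(2k_0)$, halve $R$ and restart Algorithm 1 from the current state. Then, with $R$ denoting its initial value, some $z^*\in\mathcal Z^*$ satisfies*
$$\|z(t)-z^*\|\le4C_0R\,2^{-t/(2C_0k_0)}\qquad(t\ge0).$$
*For $0<\varepsilon\le R$, the bound $\|z(t)-z^*\|\le\varepsilon$ holds at all times after at most*
$$\frac C\lambda\log^{n+1}\Big(\frac{4Nk_0}\lambda\Big)\Big\lceil\log_2\frac{2C_0R}\varepsilon\Big\rceil$$
*events.*

*Proof* Suppose epoch $j\ge0$ starts within $R_j=2^{-j}R$ of $\mathcal Z^*$. Apply Theorem 2 with accuracy $R_j/(2k_0)$. The epoch has length at most $C_0R_j$, duration at most $2C_0k_0$, and at most $C\lambda^{-1}\log^{n+1}(4Nk_0/\lambda)$ events.

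The total length so far is at most $2C_0R$, so subregularity applies at the end of the epoch. It gives distance at most $R_j/2$ from $\mathcal Z^*$, which continues the induction. The length remaining from the start of epoch $j$ is at most $2C_0R_j$, and both bounds follow. $\square$

*Remark 3* The constants produced by the proof grow faster than exponentially in $n$ and are large even for $n=1$. The gain $\alpha$ is correspondingly small. The theorems show what triggering can achieve asymptotically, and we do not propose these parameter values for practical use.

## 5 Comparison example

We compare triggers on a family whose trajectories can be computed exactly. Consider the following static rules for (2).

- **(S1)** The time $t_{k+1}-t_k$ is a fixed function of the current gradients $\nabla\psi_i(x_i(t_k))$, differences $x_i(t_k)-x_j(t_k)$ and multipliers $q_i(t_k)$. This includes periodic sampling, constant thresholds, and thresholds relative to the residual or the consensus error.
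- **(S2)** An event occurs when $\max_i\|x_i(t)-x_i(t_k)\|$ reaches $c(t)$, where $c$ is positive, continuous and nonincreasing.

Let all agents start at $x_i=q_i=0$ and hold the same Huber function of the first coordinate, with derivative
$$\psi_i'(y)=\ell\max\{-\gamma,\min\{\gamma,\,y-y^*\}\},\qquad \gamma>0,\quad |y^*|\le1.\tag{15}$$
The agents remain equal and $q$ remains zero. Identical local triggers also fire simultaneously on these problems, so the bounds below cover them too.

**Theorem 4** *Fix any gain $\alpha>0$ and $0<\varepsilon\le1/100$. Suppose a deterministic trigger, which may depend on $\varepsilon$, reaches $\|\nabla F(y(t_k))\|\le\ell\varepsilon$ with some $k\le M$ on every problem (15).*

*(i) If it is of type (S1), or of type (S2) with $c(0)\le1$, then $M\ge\frac15\varepsilon^{-1/2}$.*

*(ii) If it is any rule based on the observed states and sampled gradients, then $M\ge\log_2(1/\varepsilon)-2$.*

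*Proof* Rescale time so that $\alpha\ell=1$. If $|y(t_k)-y^*|\ge\gamma$, the velocity until the next event is $\gamma\operatorname{sign}(y^*-y(t_k))$.

Take $\gamma=2\varepsilon$. Until an event falls within $\gamma$ of $y^*$, a rule of type (S1) sees only two possible inputs and makes two possible displacements. Its positions up to event $M$ therefore lie in a set of at most $(M+1)^2$ points that does not depend on $y^*$. The intervals of radius $\gamma$ around these points must cover $[-1,1]$. Thus $4\varepsilon(M+1)^2\ge2$, which proves (i) for (S1).

For an arbitrary rule, the position is determined by the history of signs. The corresponding set has at most $2^{M+1}$ points, which proves (ii).

For (S2), first take $\gamma=\sqrt{2\varepsilon}$. At constant speed $\gamma$, the event times and step lengths are determined by
$$s_k=\gamma(t_{k+1}-t_k)=c(t_{k+1}).$$
Thus $1\ge s_0\ge s_1\ge\cdots$ and $t_M\le M/\gamma$.

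Suppose $s_{M-1}\ge2\gamma$. Define $d_M=s_{M-1}/2$ and, going backwards, $d_k=s_k-d_{k+1}$. Then $d_{M-1}=d_M$ and $d_k-d_{k+2}=s_k-s_{k+1}\ge0$. Hence all $d_k\ge\gamma$, and $d_0\le1$. For $y^*=-d_0$, the trajectory satisfies $y(t_k)-y^*=(-1)^kd_k$ for $k\le M$, so it misses the target. We conclude that $s_{M-1}<2\gamma$, and therefore $c(t)<2\gamma$ for $t\ge M/\gamma$.

Now use (15) with slope parameter $\gamma^2=2\varepsilon$ and $y^*=1$. Intervals ending before time $M/\gamma$ move $y$ by at most $M\gamma$ in total. Every other interval moves it by at most $2\gamma$. Reaching the target requires $3M\gamma\ge1-\varepsilon$, which gives (i). $\square$

*Remark 4* Having an internal variable is not enough. With common parameters, the trigger of [9] keeps the sampling error below a fixed multiple of $e^{-bt}$. Take $\alpha=\ell=1$, $\gamma=2\varepsilon$ and $y^*=1$ in (15). At time $1/(4\varepsilon)$, half the distance remains, so a fixed $b>0$ forces $\Omega(e^{b/(4\varepsilon)})$ events. The gradient is constant on this stretch, so it does not matter whether it is held. The thresholds of Algorithm 1, by contrast, can grow again whenever a subcall ends.

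## 6 Conclusion

For the synchronous, fully sampled primal-dual algorithm with a small fixed gradient gain, a dynamic trigger solves every smooth convex problem that has a minimizer with polylogarithmically many events in fixed dimension. The static classes of Theorem 4 need polynomially many. A known subregularity constant adds exponential convergence in time and enters the event count only polylogarithmically.

We have not determined whether the exponent of the logarithm must grow with $n$, since our lower bound for general triggers is only logarithmic. We also leave open the extension to asynchronous events and to continuously evaluated local gradients.
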